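# A SHORT PROOF OF STRONG CONVERGENCE FOR ADAPTIVE INERTIAL PROJECTION AND CONTRACTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin proved that four adaptive inertial projection and contraction methods converge strongly for variational inequalities in real Hilbert spaces. Their theorems assume that a solution exists and that the operator is pseudomonotone, Lipschitz continuous, and sequentially weakly continuous on the feasible set. We give one short, self-contained proof of all four theorems, covering the same range of parameters. It uses a single inequality for unsquared distances. It needs no preliminary proof of boundedness, no estimate of the difference of consecutive iterates, and no imported lemma on real sequences.

**Keywords.** Inertial method; Projection and contraction method; Pseudomonotone operator; Strong convergence; Variational inequality.

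## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space, $\mathscr X\subset\mathscr H$ is nonempty, closed, and convex, and $Q:\mathscr H\to\mathscr H$ is an operator. We consider the variational inequality
$$\text{find } p\in\mathscr X \text{ such that } \langle Qp,y-p\rangle\ge 0\quad \forall y\in\mathscr X, \tag{VIP}$$
and write $\Omega$ for its set of solutions.

Korpelevich's extragradient method [2] projects onto $\mathscr X$ twice per iteration. He's projection and contraction method [3] and the subgradient extragradient method [4] project onto $\mathscr X$ only once, and Dong, Jiang and Gibali [5] combined the two. Tan and Qin [1] equipped the methods of [3] and [5] with inertia, a non-monotonic step size, and a Mann-type or viscosity-type final step. Their main result [1, Theorems 3.1–3.4] is the strong convergence of the four resulting algorithms under the conditions recalled in Section 3.

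The proof in [1] establishes two descent lemmas and then treats the algorithms in turn. For each, it bounds the iterates, derives two recursions for squared distances, and shows that consecutive iterates approach each other along certain subsequences. It also imports three results: a lemma of Osilike and Aniagbosor [6], a subsequence principle of Saejung and Yotkaew [7], and a lemma on weak limits, whose proof is referred to [8]. The usual argument for such weak limits goes back to Vuong [9]. It perturbs a test point by a multiple of $Qg/\|Qg\|^2$, where $g$ is an approximate solution, and so has to control this denominator.

The closest general results are the convergence theorems for strongly quasinonexpansive sequences of mappings [10, 11, 12]. The shortest proof of this kind that we know is that of Khatibzadeh and Mohebbi [12, Theorem 2.3], which has a constant anchor and no inertia. These proofs also begin with boundedness, and they rest on the principle of [7] or on one of Maingé's type [13]. To apply such a theorem one must still prove the descent and weak-limit lemmas, show that the correction step becomes small, and absorb the inertial term. This raises a question: *can the four theorems be proved directly, without these extra stages?*

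We show that they can. The simplifications are as follows.

1. One inequality for unsquared distances, (3.13) below, replaces the boundedness argument, both squared recursions, and the subsequence principle. It applies to all four algorithms.
2. We measure progress after the correction step instead of before it. The anchoring term and the residual then refer to the same iterate, so neither the correction step nor the difference of consecutive iterates has to be estimated.
3. One point on a line segment shows both that $\Omega$ is closed and convex and that weak limits of approximate solutions lie in $\Omega$. No perturbation or division by $\|Qg\|$ occurs.

Several ingredients are borrowed. Lemma 3.1 is the standard step size argument (see [1, 6]), and treating inertia as a small error is also done in [1]. Moving along a segment is Minty's device [14], used for pseudomonotone operators in [15]. Lemma 3.3 is the computation for twin search directions of He and his coauthors [16, 17], adapted to the present parameters. Examining only the indices at which a distance fails to decrease is the idea behind [7, 13]. Recursions of the form (3.14) are classical in stochastic approximation [18, 19]. We claim only the arrangement described in items 1–3, which we have not found elsewhere.

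Section 2 recalls the definitions and basic facts. Section 3 contains the algorithms and the complete proof, and Section 4 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\;h-P_Cx\rangle\le 0\quad\forall x\in\mathscr H,\ h\in C. \tag{2.1}$$
The operator $Q$ is *pseudomonotone* if, for all $h,z\in\mathscr H$,
$$\langle Qh,z-h\rangle\ge0\ \Longrightarrow\ \langle Qz,z-h\rangle\ge0. \tag{2.2}$$
It is *sequentially weakly continuous on* $\mathscr X$ if $x_n\in\mathscr X$ and $x_n\rightharpoonup x$ imply $Qx_n\rightharpoonup Qx$. A *$\kappa$-contraction* is a $\kappa$-Lipschitz mapping with $\kappa\in[0,1)$.

Beyond these facts, we use only Banach's fixed point theorem, the weak closedness of closed convex sets, and the existence of weakly convergent subsequences of bounded sequences.

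## 3. Main Results

### 3.1. The algorithms

We write the four methods of [1] as one scheme, with two choices in Step 3 and two in Step 4.

---

**Algorithm A**

**Initialization:** Choose $b_0,b_1\in\mathscr H$, $\phi>0$, $\lambda_1>0$, $\mu\in(0,1)$, and $\beta\in(0,1/\mu)$. Fix one of the rules (S), (P) and one of the rules (M), (V). Choose $\eta\in(0,2\beta)$ for (S), or $\eta\in(0,2)$ for (P).

**Step 1.** Put $a_n=b_n+\phi_n(b_n-b_{n-1})$, where $\phi_n=\min\{\varepsilon_n/\|b_n-b_{n-1}\|,\ \phi\}$.

**Step 2.** Put $\gamma_n=\beta\lambda_n$, $\ g_n=P_{\mathscr X}(a_n-\gamma_nQa_n)$, and
$$\lambda_{n+1}=\min\left\{\frac{\mu\alpha_n\|a_n-g_n\|}{\|Qa_n-Qg_n\|},\ \xi_n\lambda_n+\rho_n\right\}. \tag{3.1}$$
In Steps 1 and 2, a quotient with zero denominator is read as $+\infty$.

**Step 3.** Put
$$v_n=a_n-g_n-\gamma_n(Qa_n-Qg_n),\qquad \omega_n=\frac{\langle a_n-g_n,v_n\rangle}{\|v_n\|^2}\quad(\omega_n=1\text{ if }v_n=0),$$
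and $H_n=\{h\in\mathscr H:\langle a_n-\gamma_nQa_n-g_n,\,h-g_n\rangle\le0\}$. Compute
$$\text{(S)}\quad d_n=P_{H_n}(a_n-\eta\lambda_n\omega_nQg_n)\qquad\text{or}\qquad\text{(P)}\quad d_n=a_n-\eta\omega_nv_n.$$

**Step 4.** Compute
$$\text{(M)}\quad b_{n+1}=(1-\chi_n-\tau_n)a_n+\tau_nd_n\qquad\text{or}\qquad\text{(V)}\quad b_{n+1}=\chi_nf(d_n)+(1-\chi_n)d_n.$$

---

The following conditions are in force for the rest of the paper.

- **(C1)** $\Omega\ne\emptyset$.
- **(C2)** $Q$ is pseudomonotone and $L$-Lipschitz on $\mathscr H$, and sequentially weakly continuous on $\mathscr X$.
- **(C3)** $\alpha_n\ge1$, $\alpha_n\to1$, $\xi_n\ge1$, $\rho_n\ge0$, $\sum(\xi_n-1)<\infty$, and $\sum\rho_n<\infty$.
- **(C4)** $\chi_n\in(0,1)$, $\chi_n\to0$, $\sum\chi_n=\infty$, $\varepsilon_n>0$, and $\varepsilon_n/\chi_n\to0$.
- **(C5)** For (M), there is $\tau>0$ with $\tau\le\tau_n\le1-\chi_n$ for all $n$. For (V), $f:\mathscr H\to\mathscr H$ is a $\kappa$-contraction.

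**Remark 3.1.** The pairs (S, M), (P, M), (S, V), (P, V) are Algorithms 3.1, 3.2, 3.3, 3.4 of [1], respectively, and the hypotheses of the corresponding theorems in [1] imply ours. In particular, the range for (S) is written there as $\eta\in(0,2/\mu)$, $\beta\in(\eta/2,1/\mu)$, which is the same range. In [1], $\omega_n$ is undefined when $v_n=0$, and the first algorithm stops when $a_n=g_n$, in which case $g_n\in\Omega$ by (2.1). Our convention lets the iteration continue, so it covers every infinite sequence generated in [1].

Two facts follow directly from the definitions. First,
$$\|a_n-b_n\|\le\varepsilon_n\to0. \tag{3.2}$$
Second, by (2.1) and the identity $a_n-\gamma_nQa_n-g_n=v_n-\gamma_nQg_n$,
$$\mathscr X\subset H_n=\{h\in\mathscr H:\ \langle v_n,h-g_n\rangle\le\gamma_n\langle Qg_n,h-g_n\rangle\}. \tag{3.3}$$

### 3.2. The convergence analysis

We begin with the step sizes.

**Lemma 3.1.** *We have $\inf_n\gamma_n>0$, and there are $\sigma\in(0,1)$ and $n_0$ such that*
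$$\|v_n\|\le2\|a_n-g_n\|,\qquad\langle a_n-g_n,v_n\rangle\ge(1-\sigma)\|a_n-g_n\|^2\qquad\forall n\ge n_0. \tag{3.4}$$

*Proof.* The two entries in (3.1) are at least $\mu/L$ and $\lambda_n$, respectively, so $\lambda_n\ge m:=\min\{\lambda_1,\mu/L\}$. Hence $\lambda_{n+1}\le(1+\delta_n)\lambda_n$, where $\delta_n=\xi_n-1+\rho_n/m$ is summable. Thus $\lambda_n\exp(\sum_{j\ge n}\delta_j)$ is nonincreasing, and $\lambda_n$ has a positive limit. Fix $\sigma\in(\beta\mu,1)$. For large $n$, (3.1) gives
$$\gamma_n\|Qa_n-Qg_n\|\le\beta\mu\alpha_n\frac{\lambda_n}{\lambda_{n+1}}\|a_n-g_n\|\le\sigma\|a_n-g_n\|,$$
and (3.4) follows from the definition of $v_n$. □

The next lemma identifies weak limits.

**Lemma 3.2.** *The set $\Omega$ is closed and convex. If $a_n\rightharpoonup x$ and $a_n-g_n\to0$ along a subsequence, then $x\in\Omega$.*

*Proof.* Let $x\in\mathscr X\setminus\Omega$, and choose $y\in\mathscr X$ with $\langle Qx,y-x\rangle<0$. By continuity, some $z$ strictly between $x$ and $y$ satisfies $\langle Qz,y-x\rangle<0$. Both $z-x$ and $y-z$ are positive multiples of $y-x$, so
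$$\langle Qz,z-x\rangle<0\qquad\text{and}\qquad\langle Qx,y-z\rangle<0. \tag{3.5}$$
The closed half-space $\{h:\langle Qz,z-h\rangle\ge0\}$ therefore omits $x$, and it contains $\Omega$ by (2.2). Thus $\Omega$ is the intersection of $\mathscr X$ with a family of closed half-spaces, which proves the first assertion.

Along a subsequence as in the second assertion, $g_n\rightharpoonup x$, so $x\in\mathscr X$. Suppose that $x\notin\Omega$, and take $y,z$ as above. For large $n$ we have $\langle Qz,z-g_n\rangle<0$ by (3.5), and hence $\langle Qg_n,z-g_n\rangle<0$ by (2.2). Together with (3.3), this gives
$$\gamma_n^{-1}\langle v_n,y-g_n\rangle\le\langle Qg_n,y-g_n\rangle<\langle Qg_n,y-z\rangle.$$
The left side tends to $0$ by Lemma 3.1. The right side tends to $\langle Qx,y-z\rangle<0$ by weak continuity. This is a contradiction. □

Both rules in Step 3 satisfy the same descent estimate.

**Lemma 3.3.** *There is $c>0$ such that*
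$$\|d_n-p\|^2\le\|a_n-p\|^2-c\|a_n-g_n\|^2\qquad\forall p\in\Omega,\ n\ge n_0.$$

*Proof.* We drop the index $n$. Put $\theta=\eta/\beta$ for (S) and $\theta=\eta$ for (P), so that $\theta\in(0,2)$. By (3.4), $\omega\ge(1-\sigma)/4$. Put $\zeta=\theta\omega>0$. From $p\in\Omega$ and (2.2) we get $\langle Qg,g-p\rangle\ge0$, and then $\langle v,g-p\rangle\ge0$ by (3.3). We claim that
$$\langle a-d,d-p\rangle\ge\zeta\langle v,d-g\rangle. \tag{3.6}$$
For (P), this holds because $a-d=\zeta v$ and $\langle v,g-p\rangle\ge0$. For (S), we have $d=P_H(a-\zeta\gamma Qg)$ and $p,d\in H$, so (2.1) and (3.3) give
$$\langle a-d,d-p\rangle\ge\zeta\gamma\langle Qg,d-p\rangle\ge\zeta\gamma\langle Qg,d-g\rangle\ge\zeta\langle v,d-g\rangle.$$
Using (3.6) and $\omega\|v\|^2=\langle a-g,v\rangle$, we obtain
$$\begin{aligned}
\|a-p\|^2-\|d-p\|^2&\ge\|a-d\|^2+2\zeta\langle v,d-g\rangle\\
&=\|a-d-\zeta v\|^2+2\zeta\langle a-g,v\rangle-\zeta^2\|v\|^2\\
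&\ge\theta(2-\theta)\,\omega\,\langle a-g,v\rangle.
\end{aligned}$$
By (3.4), we may take $c=\theta(2-\theta)(1-\sigma)^2/4$. □

We can now prove the four theorems of [1] together.

**Theorem 3.1.** *Under* (C1)–(C5), *the sequence $\{b_n\}$ of Algorithm A converges strongly to a point $p\in\Omega$. For* (M), *$p$ is the element of $\Omega$ of least norm. For* (V), *$p$ is the unique point with $p=P_\Omega(f(p))$.*

*Proof.* For (V), put $\nu_n=1$. For (M), put $\nu_n=\tau_n/(1-\chi_n)\in[\tau,1]$, $f=0$, and $\kappa=0$. In both cases,
$$b_{n+1}=\chi_nf(q_n)+(1-\chi_n)q_n,\qquad\text{where } q_n=(1-\nu_n)a_n+\nu_nd_n. \tag{3.7}$$
By Lemma 3.2, $P_\Omega\circ f$ is a well-defined contraction. Let $p$ be its fixed point, which is $P_\Omega(0)$ for (M). Put $w=f(p)-p$ and $k=1-\kappa>0$. By (2.1),
$$\langle w,x-p\rangle\le0\quad\forall x\in\Omega. \tag{3.8}$$

*The basic inequality.* Let $n\ge n_0$, and define
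$$t_n=\|q_n-p\|,\qquad s_n=t_n-\varepsilon_n,\qquad e_n=\|b_n-p\|-s_n.$$
By Lemma 3.3 and the convexity of $\|\cdot\|^2$,
$$c'\|a_n-g_n\|^2\le\|a_n-p\|^2-t_n^2,\qquad\text{where } c'=c\inf_j\nu_j>0. \tag{3.9}$$
This and (3.2) give $0\le\|a_n-p\|-t_n\le e_n$. Factoring the right side of (3.9), we get
$$e_n\ge0\qquad\text{and}\qquad c'\|a_n-g_n\|^2\le2e_n\|a_n-p\|. \tag{3.10}$$
Let $u_n=(b_n-p)/\|b_n-p\|$, with $u_n=0$ if $b_n=p$. By (3.7),
$$b_{n+1}-p=\chi_n\big(f(q_n)-f(p)\big)+(1-\chi_n)(q_n-p)+\chi_nw.$$
Taking the inner product with $u_{n+1}$ yields
$$\|b_{n+1}-p\|\le(1-k\chi_n)t_n+\chi_n\langle w,u_{n+1}\rangle, \tag{3.11}$$
and in particular
$$\|b_{n+1}-p\|\le t_n+\chi_n\|w\|. \tag{3.12}$$
Since $\|b_{n+1}-p\|=s_{n+1}+e_{n+1}$ and $t_n=s_n+\varepsilon_n$, we can rewrite (3.11) as
$$\frac{e_{n+1}}{\chi_n}+kt_n\le\frac{s_n-s_{n+1}}{\chi_n}+\frac{\varepsilon_n}{\chi_n}+\langle w,u_{n+1}\rangle. \tag{3.13}$$

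*The decrease of $s_n$.* Fix $r>0$. We claim that there is $N$ such that
$$s_{n+1}\le\max\{2r,\ s_n-kr\chi_n\}\qquad\forall n\ge N. \tag{3.14}$$
Otherwise, there is an infinite set $J$ of indices $n\ge n_0$ with
$$s_{n+1}>2r\qquad\text{and}\qquad\frac{s_n-s_{n+1}}{\chi_n}<kr.$$
All bounds and limits in this paragraph and the next are taken along $J$. The right side of (3.13) is bounded above, and both terms on the left are nonnegative. Hence $t_n$ is bounded and $e_{n+1}\to0$. By (3.12), $b_{n+1}$ is bounded, so after shrinking $J$ we may assume that $b_{n+1}\rightharpoonup x$. Then $a_{n+1}\rightharpoonup x$ by (3.2), and $a_{n+1}-g_{n+1}\to0$ by (3.10). Lemma 3.2 gives $x\in\Omega$.

By (3.8), $\lim\langle w,b_{n+1}-p\rangle\le0$. Since $\|b_{n+1}-p\|\ge s_{n+1}>2r$, it follows that $\limsup\langle w,u_{n+1}\rangle\le0$. Now (3.13) gives $\limsup t_n\le r$, whereas (3.12) gives $\liminf t_n\ge2r$. This contradiction proves (3.14).

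*Conclusion.* By induction, (3.14) implies
$$s_{n+1}\le\max\Big\{2r,\ s_N-kr\sum_{j=N}^n\chi_j\Big\}\qquad\forall n\ge N.$$
As $\sum\chi_j=\infty$, we have $s_n\le2r$ for all large $n$. Since $r>0$ is arbitrary and $\varepsilon_n\to0$, we get $t_n\to0$. By (3.12), $b_n\to p$. □

## 4. Conclusions

Under the hypotheses of Tan and Qin, the strong convergence of their four algorithms follows from three short lemmas and inequality (3.13). Whenever $s_n$ fails to decrease at the prescribed rate, that inequality itself supplies the boundedness and the small residual needed to pass to a weak limit. The proof uses the inertial rule only through (3.2), and pseudomonotonicity only between points of $\mathscr X$. Theorem 3.1 therefore remains true for any points $a_n$ with $\|a_n-b_n\|\le\varepsilon_n$, and with pseudomonotonicity assumed only on $\mathscr X$, the other conditions being unchanged.

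## References

[1] B. Tan, X. Qin, Adaptive modified inertial projection and contraction methods for pseudomonotone variational inequalities, J. Appl. Numer. Optim. 4 (2022), 221–243.

[2] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Èkonom. i Mat. Metody 12 (1976), 747–756.

[3] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[4] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[5] Q.L. Dong, D. Jiang, A. Gibali, A modified subgradient extragradient method for solving the variational inequality problem, Numer. Algorithms 79 (2018), 927–940.

[6] M.O. Osilike, S.C. Aniagbosor, Weak and strong convergence theorems for fixed points of asymptotically nonexpansive mappings, Math. Comput. Model. 32 (2000), 1181–1191.

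[7] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[8] B. Tan, X. Qin, J.C. Yao, Strong convergence of inertial projection and contraction methods for pseudomonotone variational inequalities with applications to optimal control problems, J. Global Optim. 82 (2022), 523–557.

[9] P.T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. 176 (2018), 399–409.

[10] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, J. Nonlinear Anal. Optim. 3 (2012), 67–77.

[11] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), Article ID 17.

[12] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979 (2016).

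[13] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341–346.

[15] R.W. Cottle, J.C. Yao, Pseudo-monotone complementarity problems in Hilbert space, J. Optim. Theory Appl. 75 (1992), 281–295.

[16] B.S. He, X. Wang, J. Yang, A comparison of different contraction methods for monotone variational inequalities, J. Comput. Math. 27 (2009), 459–473.

[17] X. Cai, G. Gu, B.S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, Comput. Optim. Appl. 57 (2014), 339–363.

[18] A. Dvoretzky, On stochastic approximation, Proc. Third Berkeley Symp. Math. Statist. Probab., Vol. 1, University of California Press, 1956, 39–55.

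[19] C. Derman, J. Sacks, On Dvoretzky's stochastic approximation theorem, Ann. Math. Statist. 30 (1959), 601–606.
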